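# Reading Dependencies from Polytrees: Completeness Takes Exponentially Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

Peña (2007) gave a criterion that reads dependencies from a polytree, provided that the polytree is a minimal directed independence map of a graphoid with composition and weak transitivity. We ask whether more can be read when the graphoid is a multinomial distribution with at most $r$ states per variable. We prove that the least $r$ for which nothing more can be read, from any polytree with $n$ nodes, is $2^{\Theta(n)}$. The lower bound comes from a new sound rule for dependencies between sets of nodes, which strictly improves the criterion for every fixed $r\ge 2$. The upper bound comes from explicit distributions, not required to be strictly positive, that refute every dependence that the criterion does not read.

## 1 INTRODUCTION

Suppose that a polytree $G$ is a minimal directed independence map of a graphoid $p$ with composition and weak transitivity. The criterion $dep$ of [Peña, 2007] reads dependencies of $p$ from $G$. It agrees with lack of separation except on one point: it gives up on a path when a head-to-head node reaches the conditioning set at two or more different nodes. The criterion is sound, and it is complete for derivations. That is, it finds whatever a certain list of rules derives from the dependencies that define $G$ and the separations in $G$.

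This leaves open whether a dependence that is not read can actually fail in a probability distribution. For separation the corresponding question has a simple answer: every independence that is not read fails in some distribution over binary variables [Geiger & Pearl, 1988, Meek, 1995]. So a bound $r\ge2$ on the number of states never helps to read independencies.

We show that $dep$ behaves differently. Let $s(n)$ be the least number of states per variable with which multinomial distributions meeting the assumptions above refute all the unread dependencies, in all polytrees with $n$ nodes. We prove that, for $n\ge7$,

$$2^{\lfloor (n-3)/4\rfloor}\;\le\; s(n)\;\le\; 216^{\,n}.$$

By the upper bound, $dep$ cannot be improved for multinomial distributions as a whole, whatever laws of probability one uses. Zero probabilities are allowed here. By the lower bound, $dep$ can be improved under any fixed bound on the number of states, and we give a rule that does so.

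Section 2 fixes the notation. Section 3 contains the new rule and the lower bound, and Section 4 the upper bound. Section 5 covers related work and what remains open.

## 2 PRELIMINARIES

All graphs and distributions are over a set $\mathbf U$ of $n$ variables, and juxtaposition of sets means union. A distribution is *multinomial* if every variable has finitely many states. For disjoint sets, $\mathbf X\perp\mathbf Y|\mathbf W$ denotes conditional independence. A set of such statements is a *CWT graphoid* if it has the following properties, where $V$ is a single node outside $\mathbf{XYW}$.

- Symmetry: $\mathbf X\perp\mathbf Y|\mathbf W\Rightarrow\mathbf Y\perp\mathbf X|\mathbf W$.
- Decomposition: $\mathbf X\perp\mathbf{YV}|\mathbf W\Rightarrow\mathbf X\perp\mathbf Y|\mathbf W$.
- Weak union: $\mathbf X\perp\mathbf{YV}|\mathbf W\Rightarrow\mathbf X\perp\mathbf Y|\mathbf{WV}$.
- Contraction: $\mathbf X\perp\mathbf Y|\mathbf{WV}\wedge\mathbf X\perp\mathbf V|\mathbf W\Rightarrow\mathbf X\perp\mathbf{YV}|\mathbf W$.
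- Intersection: $\mathbf X\perp\mathbf Y|\mathbf{WV}\wedge\mathbf X\perp\mathbf V|\mathbf{WY}\Rightarrow\mathbf X\perp\mathbf{YV}|\mathbf W$.
- Composition: $\mathbf X\perp\mathbf Y|\mathbf W\wedge\mathbf X\perp\mathbf V|\mathbf W\Rightarrow\mathbf X\perp\mathbf{YV}|\mathbf W$.
- Weak transitivity: $\mathbf X\perp\mathbf Y|\mathbf W\wedge\mathbf X\perp\mathbf Y|\mathbf WV\Rightarrow\mathbf X\perp V|\mathbf W\vee V\perp\mathbf Y|\mathbf W$.

The first four hold in every distribution [Pearl, 1988].

A *polytree* is a directed graph whose underlying undirected graph has no cycle. We write $A:B$ for the unique path between $A$ and $B$, when there is one. An inner node of a path is a *collider*, or head-to-head node, if both of its edges in the path point to it. The other inner nodes are *non-colliders*. A path is *blocked* by $\mathbf W$ if some non-collider is in $\mathbf W$, or some collider is outside $\mathbf W$ and has no descendant in $\mathbf W$. We write $sep(\mathbf X,\mathbf Y|\mathbf W)$ if $\mathbf W$ blocks all paths between $\mathbf X$ and $\mathbf Y$.

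The graph $G$ is an *independence map* of $p$ if each separation is an independence in $p$. This holds whenever $p=\prod_N p(N|Pa(N))$, where $Pa(N)$ denotes the parents of $N$ [Pearl, 1988]. It is a *minimal directed independence (MDI) map* if, in addition, no edge can be deleted without losing this property.

Given $\mathbf Z$ and a node $C$, let $F(C)$ be the set of nodes $D\in\mathbf Z$ that can be reached from $C$ by a directed path whose only node in $\mathbf Z$ is $D$. Length zero is allowed, so $F(C)=\{C\}$ for $C\in\mathbf Z$. A path is *strong* if none of its non-colliders is in $\mathbf Z$ and each of its colliders $C$ has $|F(C)|=1$. In these terms, Definition 1 of [Peña, 2007] says that $dep(\mathbf X,\mathbf Y|\mathbf Z)$ holds iff a strong path joins $\mathbf X$ and $\mathbf Y$.

**Theorem 1** [Peña, 2007, Theorem 4] *If a polytree is a MDI map of a CWT graphoid, then $dep(\mathbf X,\mathbf Y|\mathbf Z)$ implies $\mathbf X\not\perp\mathbf Y|\mathbf Z$.*

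**Definition 1** *A witness for $(\mathbf X,\mathbf Y|\mathbf Z)$ in a polytree $G$ is a multinomial distribution that is a CWT graphoid, has $G$ as a MDI map, and satisfies $\mathbf X\perp\mathbf Y|\mathbf Z$. We let $s(n)$ be the least $r$ such that, in every polytree with $n$ nodes, every triple for which $dep$ fails has a witness with at most $r$ states per variable.*

That $s(n)$ is finite is part of what we prove.

## 3 LOWER BOUND

This section gives a rule that takes the number of states of one node into account. The idea is that $k$ unrelated dependencies together have rank at least $2^k$, and evidence that arrives through a node with fewer than $2^k$ states cannot cancel them all.

**Theorem 2** *Let a polytree $G$ be a MDI map of a multinomial CWT graphoid $p$. Let $\mathbf X,\mathbf Y,\mathbf Z$ be disjoint and let $N\notin\mathbf{XYZ}$. Take distinct nodes $A_1,\dots,A_k\in\mathbf X$ and $B_1,\dots,B_k\in\mathbf Y$, split $\mathbf Z$ into disjoint sets $\mathbf Z_0,\dots,\mathbf Z_k$, and put $\mathbf S_i=A_iB_i\mathbf Z_i$ for $1\le i\le k$. Suppose that*

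*(i) $dep(A_i,B_i|\mathbf Z_i)$ for $1\le i\le k$,*

*(ii) $sep(\mathbf S_i,\mathbf S_j|\emptyset)$ for $i\ne j$, and*

*(iii) $sep(\mathbf Z_0,\mathbf S_1\cdots\mathbf S_k|N)$.*

*If $N$ has fewer than $2^k$ states, then $\mathbf X\not\perp\mathbf Y|\mathbf Z$.*

**Proof:** By (i) and Theorem 1, each $\mathbf Z_i$ with $i\ge1$ has a state $z_i$ for which the matrix $M_i=(p(a_i,b_i,z_i))_{a_i,b_i}$ has rank at least two. Fix $z=(z_1,\dots,z_k)$. Let $a$ and $b$ range over the states of $A_1\cdots A_k$ and $B_1\cdots B_k$. By (ii), each $\mathbf S_i$ is separated from the union of the others, so the $\mathbf S_i$ are mutually independent. Hence

$$M:=(p(a,b,z))_{a,b}=M_1\otimes\cdots\otimes M_k$$

has rank at least $2^k$.

Let $N$ have $r$ states. For each state $z_0$ of $\mathbf Z_0$ and each state $\nu$ of $N$ of positive probability, put $K_{z_0}=(p(a,b,z,z_0))_{a,b}$ and $L_\nu=(p(a,b,z,\nu))_{a,b}$. By (iii),

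$$K_{z_0}=\sum_\nu p(z_0|\nu)\,L_\nu .$$

So the matrices $K_{z_0}$ span a space of dimension at most $r$. Their sum $M$ is therefore a linear combination of at most $r$ of them. If $\mathbf X\perp\mathbf Y|\mathbf Z$, then every $K_{z_0}$ has rank at most one, and thus $2^k\le\operatorname{rank}M\le r$. $\square$

The rule reads dependencies that $dep$ misses. For $k\ge1$, let $G_k$ be the polytree with $4k+3$ nodes and edges

$$A_i\to C_i\leftarrow B_i,\qquad D_i\leftarrow C_i\to N\quad(1\le i\le k),\qquad E\leftarrow N\to E'.$$

**Theorem 3** *In $G_k$, let $\mathbf X=A_1\cdots A_k$, $\mathbf Y=B_1\cdots B_k$ and $\mathbf Z=D_1\cdots D_kEE'$. Then $dep(\mathbf X,\mathbf Y|\mathbf Z)$ fails, and $N$ has at least $2^k$ states in every witness for this triple.*

**Proof:** The path $A_i:B_i$ has the collider $C_i$, and $F(C_i)=\{D_i,E,E'\}$. For $i\neq j$, the path $A_i:B_j$ has the collider $N$, and $F(N)=\{E,E'\}$. So $dep$ fails.

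Apply Theorem 2 with $\mathbf Z_i=D_i$ and $\mathbf Z_0=EE'$. Condition (i) holds because $D_i$ is a child of $C_i$. Condition (ii) holds because $N$ is a collider in every path between $\mathbf S_i$ and $\mathbf S_j$. Condition (iii) holds because $N$ is a non-collider in every path between $\mathbf Z_0$ and $\mathbf S_i$. $\square$

The bound does not depend on $N$ having many parents. Replace $N$ by a path $N_1\to\cdots\to N_k$, with $C_i\to N_i$ and $E\leftarrow N_k\to E'$. Now every node has at most two parents and two children. The criterion still fails, because for $i\ne j$ the collider of $A_i:B_j$ is $N_{\max(i,j)}$. Theorem 2, applied to $N_j$ and the first $j$ pairs with $\mathbf Z_0=D_{j+1}\cdots D_kEE'$, shows that $N_j$ needs at least $2^j$ states for every $j$.

## 4 UPPER BOUND

This section shows that exponentially many states always suffice. One distribution serves as a witness for all unread triples with the same conditioning set.

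**Theorem 4** *Let $G$ be a polytree with $n$ nodes and let $\mathbf Z\subseteq\mathbf U$. There is a multinomial CWT graphoid $p$, with MDI map $G$ and at most $216^n$ states per variable, such that for all disjoint $\mathbf X,\mathbf Y\subseteq\mathbf U\setminus\mathbf Z$,*

$$\mathbf X\not\perp\mathbf Y|\mathbf Z\iff dep(\mathbf X,\mathbf Y|\mathbf Z).$$

To ensure that $p$ is a CWT graphoid, we must control its independencies given every set $\mathbf W$. We therefore describe the intended independence model first, and then build a distribution that has exactly this model. Throughout, $G$ and $\mathbf Z$ are fixed, and $F$ and "strong" refer to $\mathbf Z$.

Let $T(C)$ be the connected component of $C$ after the edges into $C$ are deleted. If $C$ ranges over the colliders of a path, the sets $T(C)$ are pairwise disjoint, and $T(C)$ meets the path only in $C$.

Call $C$ *branching* if $|F(C)|\ge2$. Such a node is not in $\mathbf Z$. Its *region* is

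$$R(C)=\{V\in T(C): C:V\text{ is strong}\}.$$

The region is connected and contains $C$, its children and $F(C)$. The definition also gives the following fact.

**(R)** If $V\in R(C)$ and $N$ is a collider of $C:V$ with $F(N)=\{D\}$, then the directed path from $N$ to $D$ lies in $R(C)$, and $C:D$ has fewer colliders than $C:V$.

**Definition 2** *A set $\mathbf W$ closes $C$ if $C$ is branching and $\mathbf W\cap R(C)=\mathbf Z\cap R(C)$. A path is $\mathbf W$-live if $\mathbf W$ does not block it and closes none of its colliders. The model $I$ contains $\mathbf X\perp\mathbf Y|\mathbf W$ iff no $\mathbf W$-live path joins $\mathbf X$ and $\mathbf Y$.*

If $\mathbf W$ closes $C$, then $C\notin\mathbf W$ and $F(C)\subseteq\mathbf W$. Since $\mathbf Z$ closes every branching node, the $\mathbf Z$-live paths are exactly the strong ones. Liveness is a separate condition on each inner node, and we say that a node *offends* if it violates its condition.

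**Lemma 1** *Let $C$ be branching.*

*(a) If $\mathbf W$ closes $C$ and $V\in T(C)$, then $C:V$ is $\mathbf W$-live iff $V\in R(C)$.*

*(b) If $\mathbf W$ does not close $C$, then some $V\in R(C)$ lies in exactly one of $\mathbf W$ and $\mathbf Z$ and has the following properties. Every collider $N$ of $C:V$ has $F(N)\subseteq\mathbf W$, and every node of $C:V$ other than $V$ and the colliders is outside $\mathbf W$. In particular, $C:V$ is $\mathbf W$-live.*

**Proof:** (a) Let $V\in R(C)$. The non-colliders of $C:V$ lie in $R(C)\setminus\mathbf Z$, hence outside $\mathbf W$. Each collider $N$ is not branching, and $F(N)\subseteq\mathbf W$ by (R). So the path is live.

Now let $V\notin R(C)$, and let $N$ be the last node of $C:V$ in $R(C)$. Then $N$ is an inner node at which the path fails to be strong. If $N$ is a non-collider, it is in $\mathbf Z$ and hence in $\mathbf W$, so it offends. If $N$ is a collider, then $|F(N)|\neq1$ and $N\notin\mathbf Z$. Every strong path that starts with an edge out of $N$ then extends $C:N$ to a strong path. There are two cases, and $N$ offends in both.

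- If $F(N)=\emptyset$, then $N$ and its descendants lie in $R(C)\setminus\mathbf Z$, hence outside $\mathbf W$.
- If $N$ is branching, then $R(N)\subseteq R(C)$, so $\mathbf W$ closes $N$.

(b) Among the nodes of $R(C)$ on which $\mathbf W$ and $\mathbf Z$ disagree, choose $V$ to minimize first the number of colliders of $C:V$ and then its length. The two sets then agree on all other nodes of $C:V$. By (R), they also agree on $F(N)$ for each collider $N$. The claims follow because $C:V$ is strong and $C\notin\mathbf Z$. $\square$

**Lemma 2** *The model $I$ satisfies symmetry, decomposition, composition, weak union, intersection and weak transitivity.*

**Proof:** The first three are immediate from Definition 2.

- **Weak union.** We move one node at a time. It suffices to show that if $A:B$ is $\mathbf WV$-live but not $\mathbf W$-live, then $A:V$ is $\mathbf W$-live. Let $C$ be the node closest to $A$ that offends for $\mathbf W$. It must be a collider. If $\mathbf W$ contains neither $C$ nor a descendant of $C$, then $C:V$ is a directed path that avoids $\mathbf W$. Otherwise $\mathbf W$ closes $C$ and $\mathbf WV$ does not. Then $V\in R(C)$, and $C:V$ is $\mathbf W$-live by Lemma 1(a). In both cases $C\notin\mathbf W$, so $A:C$ followed by $C:V$ is $\mathbf W$-live.

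- **Intersection.** Let a $\mathbf W$-live path join $A\in\mathbf X$ to $\mathbf{YV}$. Search $G$ depth-first from $A$, exploring at each node its outgoing edges before its incoming ones. Let $B$ be the first visited node of $\mathbf{YV}$ such that $A:B$ is $\mathbf W$-live. Without loss of generality $B\in\mathbf Y$, and we show that $A:B$ is $\mathbf{WV}$-live.

  By the choice of $B$, no inner node of $A:B$ is in $\mathbf V$. So the claim can only fail if $\mathbf{WV}$ closes a collider $C$ of $A:B$. Since $\mathbf W$ does not close $C$, Lemma 1(b) gives a node $V\in R(C)$, which must lie in $\mathbf V$. As $C\notin\mathbf W$, the path $A:V$ is $\mathbf W$-live. But $V\in T(C)$ is visited before $B$, a contradiction.

- **Weak transitivity.** Let $A:V$ and $B:V$ be $\mathbf W$-live, with $A\in\mathbf X$ and $B\in\mathbf Y$, and suppose that $A:B$ is not. We show that $A:B$ is $\mathbf WV$-live. Let $M$ be the node common to the three paths. Every other inner node of $A:B$ has the same two edges in $A:V$ or in $B:V$, so $M$ is the only offending node.

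  If $M$ were a non-collider of $A:B$, it would be in $\mathbf W$. It would then be a non-collider of $A:V$ or $B:V$, which is impossible. So $M$ is a collider of $A:B$. Since it offends, it is not a collider of $A:V$, and therefore $V\in T(M)$.

  If $\mathbf W$ closes $M$, then $V\in R(M)$ by Lemma 1(a). So $\mathbf WV$ contains $F(M)$ but does not close $M$. Otherwise $\mathbf W$ contains neither $M$ nor a descendant of $M$, so the live path $M:V$ is directed. Then $\mathbf WV$ contains exactly one node among $M$ and its descendants, and so it does not close $M$. In both cases $M$ does not offend for $\mathbf WV$. No other node starts to offend, because $V$ is not a non-collider of $A:B$ and lies in no $T(C)$ for another collider $C$. $\square$

We now build $p$. The idea can be seen at a collider whose parents hold bits $u$ and $v$. Evidence that reveals only $u+v$ makes the parents dependent. Evidence that reveals nothing keeps them independent, and so does evidence that reveals $v$, with or without $u+v$. A branching node will choose at random between two policies. Either it lets its descendants see $u+v$ and ensures that $\mathbf Z$ learns $v$, or it sends $u+v$ to a place where $\mathbf Z$ cannot learn it. Both policies give independence given $\mathbf Z$, and any change to $\mathbf Z$ within the region defeats one of them.

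Sums of bits are modulo two. A *fresh* bit is a uniform bit drawn at the node in question, independently of all other draws.

**Settings.** Each node $N$ draws a *setting* $\sigma_N=(\alpha_N,\beta_N,\gamma_N,\tau_N)$. Each of $\alpha_N$ and $\beta_N$ is a parent of $N$ or the symbol $*$. The entry $\gamma_N$ is a neighbor of $N$ or $*$, and $\tau_N\in\{0,1\}$. There is one restriction.

**(S)** If $N$ is branching and $\gamma_N$ is a parent of $N$, then $\gamma_N=\alpha_N$.

The settings are independent and uniform over the permitted values.

**States.** There are two *channels*, $(C,0)$ and $(C,1)$, for each branching node $C$. The state of $N$ consists of the settings of $N$ and all its ancestors, a *carrier* bit $t_N$, and one bit for each channel.

**Carriers.** Let $u_N=t_{\alpha_N}$, or a fresh bit if $\alpha_N=*$. Let $v_N=t_{\beta_N}$, or $0$ if $\beta_N=*$. The carrier of $N$ and the *inputs* of its channels are as follows.

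| Node $N$ | $t_N$ | Input of $(N,0)$ | Input of $(N,1)$ |
|---|---|---|---|
| not branching | $u_N+v_N$ | no channel | no channel |
| branching, $\tau_N=1$ | $u_N+v_N$ | $0$ | $v_N$ |
| branching, $\tau_N=0$ | $0$ | $u_N+v_N$ | $0$ |

**Routes.** Fix a channel $(C,j)$. Its *terminals* are the nodes of $R(C)\cap\mathbf Z$ if $j=1$, and those of $R(C)\setminus\mathbf Z$ if $j=0$. Let $H$ be the union of the paths from $C$ to the terminals. The *predecessor* of a node $N\ne C$ of $H$ is its neighbor in $C:N$. We call $N$ *upper* if its predecessor is a child of $N$. All other nodes of $H$, including $C$, are *lower*.

The *options* of a node $N$ of $H$ are its neighbors in $H$ other than its predecessor, together with $*$ if $N$ is a terminal or upper. Every node of $H$ has an option. The *successor* of $N$ is $\gamma_N$ if this is an option. Failing that, it is $*$ if this is an option, and otherwise it is an option fixed in advance.

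The node $C$ and all upper nodes are *active*. Any other node of $H$ is active if it is the successor of an active node. Following successors until $*$ splits the active nodes into disjoint paths, called *routes*. The *main route* is the one that starts at $C$.

**Channel bits.** The bit $c_N$ of a node $N$ in this channel is defined as follows.

1. Let $N$ be active and lower. Its *incoming bit* $x_N$ is the input of the channel if $N=C$, and the bit of its predecessor otherwise. If its successor is not a parent of $N$, then $c_N=x_N$. If its successor is a parent $E$, then $c_N=x_N+c_E$. In the latter case $N$ is a collider of the strong path $C:E$, so $|F(N)|=1$. We call $c_N$ a *report*, and we copy it along the directed path from $N$ to $F(N)$.
2. Let $N$ be upper. If its successor is a parent $E$, then $c_N=c_E$. If its successor is $*$ and $N$ is not a terminal, then $c_N=0$. Otherwise $c_N$ is fresh.
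3. All remaining bits are $0$.

These rules do not conflict. A node that receives a copy of a report is either outside $H$, or lower and inactive. It receives only one report, since otherwise one reporting node would receive a copy from the other. Note also that such a node is not branching.

Whether $N$ is active, and whether it receives a copy, depends only on the settings of its ancestors. Every bit that $N$ reads belongs to a parent. Thus the state of $N$ is a function of the states of its parents and its own draws. This defines $p(N|Pa(N))$, and we let $p=\prod_Np(N|Pa(N))$.

The rules give the following description of the main route.

**(M)** Let the main route be $C:V$, with colliders $N_1,\dots,N_l$. Deleting them leaves $l+1$ stretches, whose nodes hold common bits $m_0,\dots,m_l$. The bit $m_0$ is the input, and the node in $F(N_i)$ holds the report $m_{i-1}+m_i$. Hence the input equals $m_l$ plus the sum of the reports. The bits $m_1,\dots,m_l$ are fresh, except that $m_l=0$ if $V$ is not a terminal.

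The exception cannot occur for $j=0$. Indeed, an upper node that is not a terminal is a non-collider of a strong path. It is therefore outside $\mathbf Z$, which for $j=0$ would make it a terminal.

The next two lemmas show that closed nodes cut paths and that live paths carry dependence.

**Lemma 3** *Let $\mathbf W$ close $C$, and let $w$ be a state of $\mathbf W\cap T(C)$. Then $p(w|Pa(C))$ is a product of functions, each depending on at most one parent of $C$.*

**Proof:** We compute $p(w|Pa(C))$ from the conditional distributions of the nodes in $T(C)$. The state $w$ lists every setting that affects $\mathbf W\cap T(C)$. Since $F(C)\subseteq\mathbf W$, these include the settings of $C$ and its ancestors. If the lists are inconsistent, the probability is zero. Otherwise, extend them to settings $\sigma$ for all nodes. Up to a constant,

$$p(w|Pa(C))=q\cdot\prod_{P\in Pa(C)}\mathbb 1[\text{the settings listed in }P\text{ agree with }\sigma],$$

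where $q$ is the probability, under $\sigma$ and given the bits of the parents, of the bits in $w$. It remains to factor $q$.

Being branching, $C$ neither issues nor copies a report. So it reads only the following bits of its parents:

- the carriers of $\alpha_C$ and $\beta_C$;
- bits in channels where $C$ is upper, all of which come from $\alpha_C$ by (S);
- its incoming bit in each channel of another node where $C$ is lower and active.

Consider a channel in which $C$ is lower and active, including its own two. Define the *block* of this channel as the bits on the route from $C$ onward, together with the copies of their reports. A block is a function of $x_C$ and of fresh bits of its own, and no bit outside the block is computed from it. If $u_C$ is fresh, it is used only by the block of $(C,0)$ or only by $t_C$.

Hence $q$ has one factor for each block and one factor $g$ for all remaining bits. The factor of another node's channel depends on one parent, namely the predecessor of $C$. The factor of $(C,1-\tau_C)$ is constant, because the input is $0$. The factor $g$ depends only on the state of $\alpha_C$ and, if $\tau_C=1$, on $v_C$.

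This leaves the block of $(C,\tau_C)$, for which we use (M). Since $\mathbf W$ agrees with $\mathbf Z$ on $R(C)$, the bits of this block that appear in $w$ are the $l$ reports, together with $m_l$ if $V\in\mathbf Z$.

If $\tau_C=0$, then $V\notin\mathbf Z$ and $m_1,\dots,m_l$ are fresh. The reports are then independent and uniform whatever the input is, so the factor is constant.

If $\tau_C=1$, the factor depends only on $v_C$, and so on at most one parent. Either $V\in\mathbf Z$ or $m_l=0$, so $w$ determines the input. The factor therefore vanishes unless $v_C$ equals a value $\delta(w)$. We may then replace $v_C$ by $\delta(w)$ in $g$ without changing the product, after which $g$ depends only on the state of $\alpha_C$. $\square$

**Lemma 4** *If $A,B\notin\mathbf W$ are distinct and $A:B$ is $\mathbf W$-live, then $A\not\perp B|\mathbf W$ in $p$.*

**Proof:** We choose settings $\sigma$ by starting from $(*,*,*,1)$ at every node and making three changes.

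1. If a node of $A:B$ has one parent in the path, let its $\alpha$ be that parent. If it has two, let its $\alpha$ and $\beta$ be those parents.
2. For each branching collider $C$ of $A:B$, take a node $V_C$ from Lemma 1(b). Put $\tau_C=1$ if $V_C\in\mathbf Z\setminus\mathbf W$, and $\tau_C=0$ if $V_C\in\mathbf W\setminus\mathbf Z$. At each node of $C:V_C$ before $V_C$, let $\gamma$ be the next node, and set $\alpha=\gamma$ where (S) requires it. Since $V_C$ is a terminal of $(C,\tau_C)$, the main route of this channel is $C:V_C$.
3. For each collider $C$ of $A:B$ with $\tau_C=1$, branching or not, choose a directed path from $C$ to a node of $\mathbf W$, possibly of length zero. At each node after $C$, let $\alpha$ be the previous node.

These changes are compatible. Steps 2 and 3 for $C$ take place in $T(C)$. Step 2 changes $\alpha$ only at upper nodes, which are not descendants of $C$, whereas step 3 changes it only at descendants of $C$.

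Let $C_1,\dots,C_k$ be the colliders of $A:B$. Under $\sigma$, the $k+1$ stretches left by deleting them have fresh carriers $f_0,\dots,f_k$. Moreover $t_A=f_0$, $t_B=f_k$ and $u_{C_i}+v_{C_i}=f_{i-1}+f_i$.

The state of $\mathbf W$ determines each sum $f_{i-1}+f_i$. If $\tau_{C_i}=1$, step 3 copies the sum to a node of $\mathbf W$. If $\tau_{C_i}=0$, the sum is the input of $(C_i,0)$, and $\mathbf W$ holds $m_l$ and all the reports in (M), by Lemma 1(b). Therefore, under $\sigma$, the bit $t_A+t_B$ is a function of the state of $\mathbf W$.

Take any outcome of the fresh bits under $\sigma$, and let $(a,b,w)$ be the resulting state of $AB\mathbf W$. Flip $f_0,\dots,f_k$. For each branching collider $C$ with $\tau_C=1$, this flips the input $m_0$ of $(C,1)$. Flip the fresh bits $m_1,\dots,m_l$ of that main route as well. All sums $u_{C_i}+v_{C_i}$ and all reports stay the same. So the only stored bits that change are

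- the carriers of the nodes of $A:B$ other than its colliders, and
- the channel bits of the nodes of these main routes other than their colliders.

None of these nodes is in $\mathbf W$, by liveness and Lemma 1(b). We obtain a state $(a',b',w)$ in which both $t_A$ and $t_B$ are flipped.

Both $(a,b,w)$ and $(a',b',w)$ have positive probability in $p$. The state $(a,b',w)$ has probability zero: it shows that all settings affecting $AB\mathbf W$ agree with $\sigma$, yet it has the wrong value of $t_A+t_B$. Hence $A\not\perp B|\mathbf W$. $\square$

**Proof of Theorem 4:** We first show that $p$ and $I$ agree on statements $A\perp B|\mathbf W$ between single nodes. If $A:B$ is live, Lemma 4 applies. If it is blocked or does not exist, the independence holds in $p$ because $p$ factorizes according to $G$.

Otherwise $\mathbf W$ closes a collider $C$ of $A:B$. Deleting $T(C)$ from $G$ leaves components that each contain at most one parent of $C$, and $A$ and $B$ lie in different components. For a state $w$ of $\mathbf W\cap T(C)$,

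$$p(\mathbf U\setminus T(C),w)=p(w|Pa(C))\prod_{N\notin T(C)}p(N|Pa(N)).$$

By Lemma 3, the right-hand side is a product over these components. So the components are mutually independent given $\mathbf W\cap T(C)$, which gives $A\perp B|\mathbf W$.

Next consider sets. If $\mathbf X\perp\mathbf Y|\mathbf W$ holds in $p$, then decomposition and the case of single nodes show that it is in $I$. Conversely, let it be in $I$. By Lemma 2, $I$ contains $A\perp B|\mathbf W'$ for all $A\in\mathbf X$, $B\in\mathbf Y$ and $\mathbf W\subseteq\mathbf W'\subseteq\mathbf{WXY}\setminus AB$. These statements hold in $p$, and repeated contraction yields $\mathbf X\perp\mathbf Y|\mathbf W$ in $p$.

Thus the independence model of $p$ is $I$. It satisfies contraction because $p$ is a distribution, so it is a CWT graphoid by Lemma 2. An edge is live for every conditioning set, so no edge of $G$ can be deleted and $G$ is a MDI map of $p$. The equivalence in the theorem holds because the $\mathbf Z$-live paths are the strong ones.

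It remains to count states. A node of degree $d_N$ has at most $2(d_N+1)^3$ settings. Since $\sum_N(d_N+1)<3n$, the inequality of arithmetic and geometric means bounds the number of joint settings by $2^n3^{3n}=54^n$. Fewer than $n$ nodes are branching, so each node stores fewer than $2n$ bits. Each variable therefore has at most $54^n4^n=216^n$ states. $\square$

We can now put the two bounds together.

**Theorem 5** *For all $n\ge7$, $\;2^{\lfloor(n-3)/4\rfloor}\le s(n)\le216^n$.*

**Proof:** The upper bound follows from Theorem 4. For the lower bound, let $k=\lfloor(n-3)/4\rfloor$ and add $n-4k-3$ children of $E$ to $G_k$. The proof of Theorem 3 is unaffected. $\square$

## 5 DISCUSSION

The criterion of [Peña, 2007] reads exactly the dependencies common to all multinomial CWT graphoids with a given polytree as MDI map. This ceases to be true under any fixed bound $r\ge2$ on the number of states. The smallest polytree on which a dependence is then missed has more than $\log_{216}r$ nodes and at most $4\lfloor\log_2r\rfloor+7$. For example, eleven nodes suffice for variables with three levels. These extra dependencies are not vacuous, since every polytree has faithful distributions with any prescribed sample spaces of at least two states [Meek, 1995].

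Criteria for reading dependencies go back to [Bouckaert, 1995]. Polytrees are treated without composition in [Peña, 2010]. Undirected graphs and covariance graphs are treated in [Peña et al., 2009] and [Peña, 2013], where completeness again refers to derivations. We are not aware of earlier bounds on the number of states that a witness needs. Bounds on cardinalities have been studied for implication among arbitrary lists of independencies [Li, 2021, Makowski, 2024]. Those constructions encode functional dependencies, whereas Theorem 3 adds a single independence to a polytree.

Several of our tools are known. That a separating variable with few states bounds the rank of a joint distribution is used, for instance, in [Zjawin et al., 2021]. In Theorem 2 the node $N$ need not separate $\mathbf X$ from $\mathbf Y$, and it bounds the span of the matrices $K_{z_0}$ instead. Copying bits along a path and adding them at colliders is the classical way to prove that separation is complete [Geiger & Pearl, 1988]. Our channels are chains of one-time pads, as in additive secret sharing.

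Three questions remain. First, the distributions of Theorem 4 have zeros, and we have not shown that the upper bound holds for strictly positive witnesses. The lower bound does apply to them. Second, the lower bound uses growing sets $\mathbf X$ and $\mathbf Y$, so fewer states may suffice for pairs of nodes. Third, we do not claim that $dep$ together with Theorem 2 is complete for any fixed $r$, and a complete criterion for each $r$ is still to be found.
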